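\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Ab}[1]{\textbf{(A#1)}}
\newcommand{\Ac}[1]{\textbf{(\^A#1)}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Is a coupling needed?\\
Admission control over the initial busy period with type-independent service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When customers balk according to the workload they find, turning one of them away may induce a later one to join. Jacobovic and Stiebel proved that, in a single-server queue, admission control based on the past workload still makes the workload trajectory stochastically smaller over the initial busy period, provided that service requirements are independent of customer types. They construct a coupling and then verify its marginals.

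We give a short proof of their theorem, with no additional assumption and no coupling. It is an induction on the number of arrivals, with test functions that increase in the past states and increase \emph{on average} when one service requirement is added to the present state. Three inequalities show that an arrival preserves this class, whatever the balking rule.
\end{abstract}

\section{Introduction}

The operator of a congested service system can relieve it by refusing some of the arriving customers. If the others behave as before, the workload can only go down. Customers who observe the system need not behave as before. A rejection shortens the wait, and the shorter wait may attract a customer who would otherwise have left.

Jacobovic and Stiebel~\cite{JS2026} showed by examples that this feedback can raise the expected workload. Their main theorem says that, when service requirements are independent of customer types, the uncontrolled workload trajectory stochastically dominates the controlled one over the initial busy period. Feeding the same customers to both systems does not order the trajectories, so their proof designs another coupling. Most of its length goes into showing that the coupled system still satisfies the assumptions of the model. This leads to our question:
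\begin{quote}\centering
\emph{Can the two systems be compared directly, each on its own probability space?}
\end{quote}

The natural attempt is an induction over arrivals with nondecreasing cost functions. It fails, because slightly more work now may deter the next customer and so lower the future cost. A weaker property does survive the induction, and it is all that the comparison needs:
\begin{quote}\centering
\emph{Under independence, adding one whole, freshly sampled service requirement never lowers the expected cost of the initial busy period.}
\end{quote}
The reason is that the next arrival can, at most, add such a requirement to the system that lacks it.

\subsection{Contributions}

\begin{itemize}
\item We prove Theorem~3 of \cite{JS2026} in its original generality: arbitrary arrival epochs, any measurable balking rule, randomized history-dependent policies, and all nonnegative nondecreasing measurable functionals of the stopped trajectory. The busy period may be infinite.
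\item We replace the coupling and its validation by the chain of inequalities~\eqref{eq:key}. There are no auxiliary types, no service requirements read at random indices, no case distinction according to whether the two workloads agree, and no marginals to verify.
\end{itemize}

\subsection{Related literature}

The model and the theorem are due to Jacobovic and Stiebel, and Section~6 of \cite{JS2026} is the only earlier proof that we know. There, the two systems share their customers while their workloads agree. When the controlled system is behind, it draws types from an auxiliary sequence and reuses, in order, service requirements that have already entered the uncontrolled system. Three distributional assumptions are then checked for the resulting variables. Our test functions can be viewed as an averaged counterpart of their observation that the controlled system lags by whole service requirements. We use no result of \cite{JS2026}.

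Earlier, Bodas and Jacobovic~\cite{BJ2024} studied stochastic bounds for integrals of functions of the workload over a busy period, in queues with impatient customers and time-varying Poisson arrivals. Their argument combines a coupling with an induction on the size of the waiting room, and it does not concern the order of trajectories.

Comparing processes through a class of functions preserved by a transition operator is a classical method; see Whitt~\cite{Whitt1986} and M\"uller and Stoyan~\cite{MS2002}. Koole~\cite{Koole2006} surveys its dynamic programming form, in which inequalities are propagated through value functions. The passage from finite vectors to infinite sequences is also standard, and is found in Kamae, Krengel and O'Brien~\cite{KKO1977}; we include its short proof. What we add to this method is the choice of the state variable and of a class that is preserved in spite of balking.

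\subsection{Structure of the paper}

Section~\ref{sec:model} recalls the two models. Section~\ref{sec:result} states the theorem and shows why ordinary monotonicity is not available. Section~\ref{sec:proof} contains the whole proof, and Section~\ref{sec:conclusion} concludes.

\section{Model description}\label{sec:model}

We follow \cite{JS2026} and keep its labels for the assumptions. Both systems have one server working at unit rate and start from the same workload $x>0$. They share a distribution $H$ on a type space $\mathcal Y$, a probability kernel $\Psi(\cdot\,;y)$ from $\mathcal Y$ to $(0,\infty)$, and a measurable joining rule $\Phi:\mathcal Y\times[0,\infty)\to\{0,1\}$. As in \cite{JS2026}, workload trajectories belong to the Skorokhod space $\mathcal D\equiv\mathcal D([0,\infty))$, whose $\sigma$-field is generated by the evaluation maps.

\subsection{Baseline model}

\paragraph*{Primitives and dynamics.}
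Customers arrive at random epochs $0<T_1<T_2<\cdots$. Customer $n$ has type $Y_n$, service requirement $S_n>0$ and joining indicator $I_n$. The workload is
\[
W_t\equiv L_t-\inf_{0\le s\le t}\min(L_s,0),
\qquad\text{where}\qquad
L_t\equiv x+\sum_{n:T_n\le t}I_nS_n-t .
\]

\paragraph*{Statistical assumptions.}
Conditionally on the arrival epochs, for every $n\ge1$:
\begin{itemize}
\item[\Ab1] $Y_n$ has law $H$ and is independent of $(S_j,Y_j)_{j<n}$.
\item[\Ab2] $I_n=\Phi(Y_n,W_{T_n-})$.
\item[\Ab3] Given $\mathcal H_n\equiv\sigma\big((W_t)_{t<T_n},(Y_j)_{j\le n}\big)$, the law of $S_n$ is $\Psi(\cdot\,;Y_n)$.\footnote{In \cite{JS2026}, the conditioning on $Y_n$ is implicit in \Ab3, through the expression $\Psi(\cdot\,;Y_n)$, and explicit in \Ac3. The proof given there uses \Ab3 in this sense.}
\end{itemize}

\subsection{Admission-controlled model}

\paragraph*{Primitives and dynamics.}
Objects of the controlled system carry a hat and may live on another probability space. A dispatcher, helped by a randomization variable $\hat Z_n$, admits customer $n$ if $\hat J_n=1$ and rejects the customer if $\hat J_n=0$. The workload $\hat W$ is defined like $W$, with a jump $\hat I_n\hat J_n\hat S_n$ at $\hat T_n$.

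\paragraph*{Statistical assumptions.}
First,
\begin{itemize}
\item[\Ac0] $(\hat T_n)_{n\ge1}$ and $(T_n)_{n\ge1}$ have the same law.
\end{itemize}
Next, conditionally on the arrival epochs, for every $n\ge1$:
\begin{itemize}
\item[\Ac1] $\hat Y_n$ has law $H$ and is independent of $\big((\hat S_j,\hat Y_j)_{j<n},(\hat Z_j)_{j\le n}\big)$.
\item[\Ac2] $\hat I_n=\Phi(\hat Y_n,\hat W_{\hat T_n-})$.
\item[\Ac3] Given $\hat{\mathcal H}_n\equiv\sigma\big((\hat W_t)_{t<\hat T_n},(\hat Y_j,\hat Z_j)_{j\le n}\big)$, the law of $\hat S_n$ is $\Psi(\cdot\,;\hat Y_n)$.
\item[\Ac4] $\hat Z_n$ is uniform on $(0,1)$ and independent of $\big((\hat W_t)_{t<\hat T_n},(\hat Y_j)_{j\le n},(\hat Z_j)_{j<n}\big)$.
\item[\Ac5] $\hat J_n$ is a measurable function of $(\hat W_t)_{t<\hat T_n}$ and $\hat Z_n$.
\end{itemize}

\section{Effectiveness under independence}\label{sec:result}

\subsection{Initial busy-period effectiveness}

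Let $\tau\equiv\inf\{t\ge0:W_t=0\}\in(0,\infty]$ and $V_t\equiv W_{t\wedge\tau}$. Define $\hat\tau$ and $\hat V$ from $\hat W$ in the same way. Throughout, trajectories, sequences and vectors are ordered coordinatewise.

\begin{definition}[\cite{JS2026}]
The policy is \emph{initially busy-period effective}, written $\hat V\preceq_{\mathrm{st}}V$, if $\hat{\mathbb E}f(\hat V)\le\mathbb Ef(V)$ for all nondecreasing measurable $f:\mathcal D\to[0,\infty)$.
\end{definition}

\subsection{The comparison theorem}

Independence of types and service requirements is the following condition.
\begin{itemize}
\item[\textbf{(P2)}] The law $\Psi(\cdot\,;y)=\Psi(\cdot)$ does not depend on $y$.
\end{itemize}

\begin{theorem}[{Jacobovic and Stiebel \cite[Theorem~3]{JS2026}}]\label{thm:main}
In the model of Section~\ref{sec:model}, \textbf{(P2)} implies $\hat V\preceq_{\mathrm{st}}V$.
\end{theorem}

The next example shows the obstacle that a proof has to overcome.

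\begin{example}\normalfont
Let every service requirement equal $1$, and let customers join exactly when they find a workload of at most $1$. An arrival takes the workload $0.9$ to $1.9$ and leaves the workload $1.1$ unchanged. Thus, even under \textbf{(P2)}, the transition at an arrival does not preserve nondecreasing functions.
\end{example}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first describe each stopped workload by a random walk that sometimes stays in place, and then compare the two walks. By \Ac0, it is enough to prove the inequality conditionally on the arrival epochs and then integrate. We therefore treat $T_n=\hat T_n$ as fixed numbers, and set $T_0\equiv0$.\footnote{Formally, the epochs are added to the conditioning in Step~2, and Steps~3 and~4 are applied to the conditional laws of the real sequences $C$ and $\hat C$. No regularity of $\mathcal Y$ is needed.}

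\subsection{Reduction to two random walks}

\noindent\textit{Step 1: The state variable.}
For $n\ge0$, let
\[
C_n\equiv x+\sum_{j=1}^n\mathbf 1_{\{T_j\le\tau\}}I_jS_j .
\]
This is the time at which the initial busy period would end if nobody joined after the $n$-th arrival. As $L$ has no downward jumps, $W_t=L_t$ for $t\le\tau$. If $\tau<\infty$, then $L_\tau=0$, that is, $\sup_nC_n=\tau$. Hence
\begin{equation}\label{eq:path}
V_t=\Big(\sup_{n:T_n\le t}C_n-t\Big)^+,\qquad t\ge0 .
\end{equation}
Moreover, $C_{n-1}-T_n$ equals $W_{T_n-}$ if $T_n\le\tau$, and is negative otherwise. The same statements hold in the controlled system, with $\hat C_n$ defined from $\hat\tau$ and the jumps $\hat I_j\hat J_j\hat S_j$. Put $\Phi(y,w)\equiv0$ for $w<0$. Then \Ab2 and \Ac2 give
\begin{align*}
C_n&=C_{n-1}+B_nS_n, & B_n&\equiv\Phi(Y_n,C_{n-1}-T_n),\\
\hat C_n&=\hat C_{n-1}+\hat B_n\hat S_n, & \hat B_n&\equiv\hat J_n\,\Phi(\hat Y_n,\hat C_{n-1}-T_n).
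\end{align*}

\medskip
\noindent\textit{Step 2: One arrival.}
Write $\mathbf C_n\equiv(C_0,\dots,C_n)$, $\hat{\mathbf C}_n\equiv(\hat C_0,\dots,\hat C_n)$ and
\[
p_n(c)\equiv\int\Phi(y,c-T_n)\,H(\dd y).
\]
The vector $\hat{\mathbf C}_{n-1}$ is a function of $(\hat S_j,\hat Y_j,\hat Z_j)_{j<n}$, so it is independent of $\hat Y_n$ by \Ac1. Likewise, $\mathbf C_{n-1}$ is independent of $Y_n$ by \Ab1. Since $\hat J_n\le1$,
\begin{equation}\label{eq:prob}
\mathbb P(B_n=1\mid\mathbf C_{n-1})=p_n(C_{n-1}),
\qquad
\hat{\mathbb P}(\hat B_n=1\mid\hat{\mathbf C}_{n-1})\le p_n(\hat C_{n-1}).
\end{equation}
The pair $(\mathbf C_{n-1},B_n)$ is $\mathcal H_n$-measurable, so by \Ab3 and \textbf{(P2)}, $S_n$ is independent of it and has law $\Psi$. The same holds with hats, by \Ac3 and \Ac5. Thus, given its past, each walk either stays in place or takes a step with law $\Psi$, and the probabilities of a step satisfy \eqref{eq:prob}.

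\subsection{Comparison of the walks}

\noindent\textit{Step 3: The induction.}
Write a point of $\mathbb R^{n+1}$ as $(h,c)$, where $c$ is its last coordinate. Let $\mathcal G_n$ be the class of bounded Borel functions $g$ on $\mathbb R^{n+1}$ such that
\begin{itemize}
\item[(i)] $g(h,c)$ is nondecreasing in $h$;
\item[(ii)] $g(h,c)\le\int g(h,c+s)\,\Psi(\dd s)$ for all $(h,c)$.
\end{itemize}
This class contains every bounded nondecreasing Borel function. We claim that
\begin{equation}\label{eq:claim}
\hat{\mathbb E}g(\hat{\mathbf C}_n)\le\mathbb Eg(\mathbf C_n)
\qquad\text{for all }n\ge0\text{ and }g\in\mathcal G_n .
\end{equation}

For $n=0$, both sides equal $g(x)$. Let $n\ge1$ and $g\in\mathcal G_n$, and define a bounded Borel function on $\mathbb R^n$ by
\[
\bar g(h,c)\equiv\big(1-p_n(c)\big)\,g(h,c,c)+p_n(c)\int g(h,c,c+s)\,\Psi(\dd s).
\]
This is an average of the value of staying and the value of stepping. By (ii), the second is at least the first, so
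\begin{equation}\label{eq:sandwich}
g(h,c,c)\le\bar g(h,c)\le\int g(h,c,c+s)\,\Psi(\dd s).
\end{equation}
Apply the upper bound in \eqref{eq:sandwich}, then (i), and then the lower bound at $c+s$:
\begin{equation}\label{eq:key}
\begin{split}
\bar g(h,c)&\le\int g(h,c,c+s)\,\Psi(\dd s)\\
&\le\int g(h,c+s,c+s)\,\Psi(\dd s)\le\int\bar g(h,c+s)\,\Psi(\dd s).
\end{split}
\end{equation}
So $\bar g$ satisfies (ii). It inherits (i) from $g$, because $p_n(c)$ does not involve $h$. Hence $\bar g\in\mathcal G_{n-1}$, and
\[
\hat{\mathbb E}g(\hat{\mathbf C}_n)
\le\hat{\mathbb E}\bar g(\hat{\mathbf C}_{n-1})
\le\mathbb E\bar g(\mathbf C_{n-1})
=\mathbb Eg(\mathbf C_n).
\]
The first inequality holds because, by Step~2, the controlled walk gives weight at most $p_n(\hat C_{n-1})$ to stepping, which has the larger value. The second is the induction hypothesis, and the equality is Step~2 again. This proves \eqref{eq:claim}.

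\medskip
\noindent\textit{Step 4: The whole trajectory.}
What remains is the standard passage to infinite sequences (cf.~\cite{KKO1977}). Let $f:\mathcal D\to[0,\infty)$ be nondecreasing and measurable. The right-hand side of \eqref{eq:path} is nondecreasing and measurable in the sequence $C\equiv(C_n)_{n\ge0}$. Hence $f(V)=F(C)$ and $f(\hat V)=F(\hat C)$ for one nondecreasing Borel function $F:\mathbb R^\infty\to[0,\infty]$.\footnote{If the epochs are bounded, put $F\equiv\infty$ on sequences that are unbounded above. In all other cases, the right-hand side of \eqref{eq:path} defines an element of $\mathcal D$.}

Fix $u\ge0$ and a compact set $K\subseteq\{F>u\}$. Let $K_n$ be the closed set of sequences that dominate some element of $K$ in the coordinates $0,\dots,n$. Its indicator is a nondecreasing function of these coordinates, so \eqref{eq:claim} applies to it. The sets $K_n$ decrease. By compactness, a sequence lying in all of them dominates an element of $K$ in every coordinate, and so belongs to $\{F>u\}$. Therefore
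\[
\hat{\mathbb P}(\hat C\in K)
\le\lim_n\hat{\mathbb P}(\hat C\in K_n)
\le\lim_n\mathbb P(C\in K_n)
\le\mathbb P\big(F(C)>u\big).
\]
A Borel probability measure on the Polish space $\mathbb R^\infty$ is inner regular, so the supremum over $K$ gives $\hat{\mathbb P}(F(\hat C)>u)\le\mathbb P(F(C)>u)$. Integrating over $u$ yields $\hat{\mathbb E}f(\hat V)\le\mathbb Ef(V)$. \hfill$\blacksquare$

\begin{remark}\normalfont
The proof does not use \Ac4, and it uses \Ac5 only through the $\hat{\mathcal H}_n$-measurability of each $\hat J_n$. Under \textbf{(P2)}, the conclusion therefore also holds for a dispatcher who sees the types of the current and all previous customers.
\end{remark}

\begin{remark}\normalfont
The proof in \cite{JS2026} exhibits versions of the two stopped processes that are ordered almost surely. Ours does not construct such versions. Their existence is equivalent to $\hat V\preceq_{\mathrm{st}}V$, by Strassen's theorem for a closed partial order on a Polish space; see \cite{KKO1977}.
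\end{remark}

\section{Conclusion}\label{sec:conclusion}

When types and service requirements are independent, the projected end of the initial busy period is a random walk that sometimes stays in place. The balking rule determines the probability of a step, admission control can only lower that probability, and neither affects the law of the step. The theorem of Jacobovic and Stiebel then follows from one induction, once monotonicity in the present state is required only on average over a step. The balking rule disappears from the argument at \eqref{eq:sandwich}, which explains why nothing beyond measurability has to be assumed about it.

\begin{thebibliography}{9}

\bibitem{BJ2024}
Bodas, S. A., \& Jacobovic, R. (2024). Useful stochastic bounds in time-varying queues with service and patience times having general joint distribution. \textit{arXiv preprint arXiv:2406.12745}.

\bibitem{JS2026}
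Jacobovic, R., \& Stiebel, D. (2026). When does admission control reduce congestion? A stochastic ordering approach. \textit{arXiv preprint arXiv:2607.29439}.

\bibitem{KKO1977}
Kamae, T., Krengel, U., \& O'Brien, G. L. (1977). Stochastic inequalities on partially ordered spaces. \textit{The Annals of Probability}, \textbf{5}, 899--912.

\bibitem{Koole2006}
Koole, G. (2006). Monotonicity in Markov reward and decision chains: Theory and applications. \textit{Foundations and Trends in Stochastic Systems}, \textbf{1}, 1--76.

\bibitem{MS2002}
M\"uller, A., \& Stoyan, D. (2002). \textit{Comparison Methods for Stochastic Models and Risks}. Wiley.

\bibitem{Whitt1986}
Whitt, W. (1986). Stochastic comparisons for non-Markov processes. \textit{Mathematics of Operations Research}, \textbf{11}, 608--618.

\end{thebibliography}
\end{document}
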